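\documentclass[11pt]{article}
\usepackage[leqno]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\HH}{\mathbb H}
\newcommand{\bX}{\mathbf X}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{\bf Reflected stochastic recursive control problems with finite-activity jumps: a short proof of semi-concavity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a controlled jump diffusion whose cost is given by a backward stochastic differential equation reflected at an upper obstacle. We give a short proof of the theorem of Liu and Wei that the value function is jointly semi-concave in time and state, away from the terminal time. As in their work, the L\'evy measure is finite and the state coefficients are bounded with Lipschitz derivatives. The cost data are Lipschitz, semi-concave and suitably bounded, and the driver is monotone in the jump variable. The proof writes the value function as an infimum of non-reflected costs on one fixed time interval, and needs no penalization. We also show that semi-concavity of the obstacle, which the original proof uses but the original statement omits, cannot be dropped.
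\end{abstract}

\noindent{\bf Keywords.} RBSDE with jumps; value function; semi-concavity; optimal stopping; time change.

\medskip
\noindent{\bf AMS Mathematics subject classification.} 93E20; 60H10; 60G40.

\section{Introduction}

Reflected backward stochastic differential equations (RBSDEs) go back to El Karoui et al.\ \cite{EKPPQ}, who related them to optimal stopping and to obstacle problems. Equations with Poisson jumps were treated in \cite{E,QS2}, among other works. When an RBSDE defines the cost of a possibly degenerate control problem, the value function $W$ need not be differentiable, and semi-concavity is a natural substitute for smoothness.

Joint semi-concavity in $(t,x)$ was obtained for controlled diffusions by Buckdahn, Cannarsa and Quincampoix \cite{BCQ}, through a linear change of time. Buckdahn, Huang and Li \cite{BHL} extended it to Brownian RBSDEs with an upper obstacle, when either the obstacle is constant or the driver does not depend on $z$. Jing \cite{J} treated non-reflected equations with a finite L\'evy measure, by combining the time change with Kulik's transformation. Liu and Wei \cite[Theorem 4.1]{LW} allowed both reflection and jumps, and removed the restrictions of \cite{BHL}. This is the central result of \cite{LW}, and their verification theorem for viscosity solutions rests on it.

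The proofs in \cite{BHL,LW} compare three penalized equations. Semi-concavity of the driver produces an error quadratic in the difference of the martingale integrands, and this error has to be controlled as the penalty tends to infinity. In \cite{LW} the argument takes twelve lemmas, several auxiliary backward equations and an analysis of residual terms.

We prove the theorem by removing the obstacle before comparing anything. We show that
$$W(t,x)=\inf_{(u,\tau)}j^{u,\tau}(t,x),$$
where the control $u$ and the stopping time $\tau$ live on $[0,1]$, their range does not depend on $(t,x)$, and $j^{u,\tau}$ is the initial value of an ordinary BSDE. For fixed $(u,\tau)$ the quadratic error is controlled by the usual stability estimate. The functions $j^{u,\tau}$ are then uniformly semi-concave on $[0,T-\delta]\times\R^n$, and so is their infimum. This is Theorem \ref{main}. Its hypotheses follow from those used in \cite{LW}, including the finite L\'evy measure and the semi-concave obstacle; see Remark \ref{hyp}. No result of \cite{LW} is used, nor is dynamic programming or the theory of viscosity solutions.

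The ingredients are known, and the contribution is their combination. The stopping representation of RBSDEs with jumps is due to Quenez and Sulem \cite{QS2}, and was applied to controlled systems in \cite{DQS}. Rescaling stopping times to $[0,1]$ was used by Jaillet, Lamberton and Lapeyre \cite{JLL} for the time regularity of American option prices. The change of jump intensity is that of \cite{J,LW}. Passing semi-concavity through an infimum is the classical argument in the state variable \cite{YZ}.

Section 2 contains one lemma on BSDEs. Section 3 formulates the problem and proves the representation above. Section 4 states and proves the theorem.

\section{Preliminaries}

Let $(\Omega,\mathcal F,\PP)$ be the canonical Wiener--Poisson space. It carries a $d$-dimensional Brownian motion $B$ and an independent Poisson random measure $N$ with marks in $E=\R^k\setminus\{0\}$ and compensator $\nu(\mathrm de)\dd s$. Throughout the paper,
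$$\nu(E)<\infty .$$
We write $\tilde N$ for the compensated measure, $\F$ for the augmented natural filtration, and $\F^t=(\mathcal F^t_s)_{s\ge t}$ for the augmented filtration of the increments after time $t$. The norm of $L^p(\PP)$ is $\|\cdot\|_p$.

Put $\HH=\R\times\R^d\times L^2(\nu)$, with Hilbert norm $|\cdot|$ and generic element $w=(y,z,v)$. A triple $\Theta=(Y,Z,V)$ on $[t,T]$ is \emph{square integrable} if $Y$ is adapted and c\`adl\`ag, $Z$ and $V$ are predictable, and $\E[\sup_s|Y_s|^2+\int_t^T|\Theta_s|^2\dd s]<\infty$. We abbreviate
$$\mathrm dM^\Theta_s=Z_s\dd B_s+\int_EV_s(e)\tilde N(\mathrm ds,\mathrm de).$$
In $\mathrm ds$-integrals we do not distinguish a c\`adl\`ag process from its left limit.

\subsection{Backward stochastic differential equations with jumps}

Here the filtration is $\F^t$ and the interval $[t,T]$ is arbitrary; later we also take it to be $[0,1]$. Call a predictable driver $g(s,w)$ \emph{regular}, with constant $K$, if $|g(s,0)|\le K$, $g$ is $K$-Lipschitz in $w$, and
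$$g(s,y,z,v)-g(s,y,z,v')=\int_E\kappa(e)(v-v')(e)\,\nu(\mathrm de),\qquad -1\le\kappa\le K,$$
where $\kappa$ is a predictable function of $(\omega,s)$, jointly measurable with $(y,z,v,v',e)$. For a stopping time $\tau\in[t,T]$ and a terminal value in $L^2(\mathcal F^t_\tau)$, the BSDE with driver $g$ has a unique square integrable solution on $[t,\tau]$ \cite{TL}. Given $\tau$, set
$$\tn{\phi}=\Big\|\Big(\int_t^\tau|\phi_s|^2\dd s\Big)^{1/2}\Big\|_4 .$$
The next lemma is standard. Its proof uses linearization, as in \cite{QS1}, and the energy inequality \cite[Chapter VI]{DM}.

\begin{lemma}\label{bsde}
Let $g$ be regular, and let the square integrable triples $\Theta,\Theta'$ satisfy, on $[t,\tau]$,
$$-\mathrm dY_s=\big(g(s,\Theta_s)+\rho_s\big)\dd s-\mathrm dA_s-\mathrm dM^\Theta_s,\qquad
-\mathrm dY'_s=g(s,\Theta'_s)\dd s-\mathrm dM^{\Theta'}_s.$$
Here $\rho$ is progressive, $A$ is predictable, c\`adl\`ag and non-decreasing, $A_t=0$, and $\E[A_\tau^2+\int_t^\tau\rho_s^2\dd s]<\infty$. Then, with $C$ depending only on $K$, $T$ and $\nu(E)$:
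\begin{itemize}
\item[\rm(i)] $Y_t-Y'_t\le C\big\|(Y_\tau-Y'_\tau)^++\int_t^\tau\rho_s^+\dd s\big\|_2$;
\item[\rm(ii)] if $A=0$, then $|Y_t-Y'_t|+\tn{\Theta-\Theta'}\le C\big(\|Y_\tau-Y'_\tau\|_4+\tn{\rho}\big)$;
\item[\rm(iii)] if $|Y'_\tau|\le K$, then $|Y'|\le C$ on $[t,\tau]$ and $\tn{\Theta'}\le C$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\hat\Theta=(\hat Y,\hat Z,\hat V)=\Theta-\Theta'$.

(i) Taking difference quotients, write $g(s,\Theta_s)-g(s,\Theta'_s)=\alpha_s\hat Y_s+\beta_s\cdot\hat Z_s+\int_E\kappa_s\hat V_s\dd\nu$, with $\alpha,\beta,\kappa$ bounded and predictable, and $\kappa\ge-1$. Let
$$\mathrm d\Gamma_s=\Gamma_{s-}\Big(\alpha_s\dd s+\beta_s\dd B_s+\int_E\kappa_s(e)\tilde N(\mathrm ds,\mathrm de)\Big),\qquad\Gamma_t=1.$$
Then $\Gamma\ge0$ and $\|\sup_s\Gamma_s\|_2\le C$. By It\^o's formula, $\Gamma\hat Y+\int\Gamma\rho\dd s-\int\Gamma_-\dd A$ is a local martingale on $[t,\tau]$, and its supremum is integrable. Hence $\hat Y_t\le\E[\Gamma_\tau\hat Y_\tau+\int_t^\tau\Gamma_s\rho_s\dd s]$. The Cauchy--Schwarz inequality gives (i).

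(ii) Put $Q_s=|\hat\Theta_s|^2\mathbf 1_{\{s\le\tau\}}$ and $\zeta=|\hat Y_\tau|^2+\int_t^\tau\rho_s^2\dd s$. We have
$$2\hat Y\big(g(\Theta)-g(\Theta')+\rho\big)\le\tfrac12|\hat\Theta|^2+(2K^2+1)\hat Y^2+\rho^2.$$
So It\^o's formula for $e^{(2K^2+2)s}\hat Y_s^2$ yields
\begin{equation}\label{cond}
|\hat Y_{s\wedge\tau}|^2+\E\Big[\int_s^TQ_r\dd r\,\Big|\,\mathcal F^t_s\Big]\le C\,\E[\zeta\mid\mathcal F^t_s],\qquad s\in[t,T].
\end{equation}
For $L>0$ let $I_L=\int_t^T(Q_s\wedge L)\dd s$. Conditioning on $\mathcal F_s^t$ and using \eqref{cond},
$$\E[I_L^2]=2\int_t^T\E\Big[(Q_s\wedge L)\int_s^T(Q_r\wedge L)\dd r\Big]\dd s\le2C\,\E[\zeta I_L]\le2C\|\zeta\|_2\|I_L\|_2 .$$
Letting $L\to\infty$ gives $\tn{\hat\Theta}^2\le2C\|\zeta\|_2$. Also $|\hat Y_t|^2\le C\,\E\zeta$ by \eqref{cond}. Since $\|\zeta\|_2\le\|\hat Y_\tau\|_4^2+\tn{\rho}^2$, (ii) follows.

(iii) Apply \eqref{cond} and (ii) with $\Theta=0$, $A=0$ and $\rho=-g(\cdot,0)$.
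\end{proof}

\section{Reflected recursive control problems and optimal stopping}

\subsection{Formulation of the problem}

Fix $T>0$ and a compact subset $U$ of a Euclidean space. Let $\mathcal U_{t,T}$ be the set of $U$-valued $\F$-predictable processes on $[t,T]$. For $x\in\R^n$ and $u\in\mathcal U_{t,T}$, the state solves
\begin{equation}\label{sde}
\mathrm dX_r=b(r,X_r,u_r)\dd r+\sigma(r,X_r,u_r)\dd B_r+\int_E\gamma(r,X_{r-},u_r,e)\tilde N(\mathrm dr,\mathrm de),\qquad X_t=x.
\end{equation}
The cost is defined by the RBSDE
\begin{equation}\label{rbsde}
\left\{\begin{aligned}
&-\mathrm dY_r=f\Big(r,X_r,Y_r,Z_r,\int_ElV_r\dd\nu,u_r\Big)\dd r-\mathrm dA_r-\mathrm dM^\Theta_r,\qquad Y_T=\Phi(X_T),\\
&Y_r\le h(r,X_r),\qquad\int_t^T\big(h(r,X_{r-})-Y_{r-}\big)\dd A_r=0,
\end{aligned}\right.
\end{equation}
where $\Theta=(Y,Z,V)$ is square integrable, and $A$ is predictable, c\`adl\`ag and non-decreasing with $A_t=0$ and $A_T\in L^2$. All coefficients are Borel, and we assume the following.

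\begin{description}
\item[(A$_1$)] $b,\sigma,\gamma$ are bounded, and Lipschitz in $(t,x)$ uniformly in $(u,e)$.
\item[(A$_2$)] $f(t,x,y,z,q,u)$, $h(t,x)$ and $\Phi(x)$ are Lipschitz in $(t,x,y,z,q)$, uniformly in $u$. The functions $f(t,x,0,0,0,u)$, $h$, $\Phi$ and $l:E\to[0,\infty)$ are bounded. Moreover, $f$ is non-decreasing in $q$, and $\Phi\le h(T,\cdot)$.
\end{description}

Then \eqref{sde} and \eqref{rbsde} have unique solutions (see \cite{E,QS2} for the latter), and the driver of \eqref{rbsde} is regular. The cost functional and the value function are
$$J(t,x;u)=Y_t,\qquad W(t,x)=\operatorname*{ess\,inf}_{u\in\mathcal U_{t,T}}J(t,x;u).$$

\subsection{A non-reflected problem on the unit interval}

For $\theta=(t,x)$ with $t<T$, write $a=T-t$. For $s\in[0,1]$ define
\begin{align*}
\hat b(s,\theta,u)&=a\,b(t+as,x,u)+(1-a)\int_E\gamma(t+as,x,u,e)\,\nu(\mathrm de),\\
\hat\sigma(s,\theta,u)&=\sqrt a\,\sigma(t+as,x,u),\qquad\hat\gamma(s,\theta,u,e)=\gamma(t+as,x,u,e),\\
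g(s,\theta,w,u)&=a\,f\Big(t+as,x,y,\frac z{\sqrt a},\int_Elv\dd\nu,u\Big)+(a-1)\int_Ev\dd\nu,\\
\Psi(s,\theta)&=h(t+as,x)\mathbf 1_{\{s<1\}}+\Phi(x)\mathbf 1_{\{s=1\}}.
\end{align*}
Let $\mathcal S$ be the set of pairs $(u,\tau)$, where $u$ is a $U$-valued $\F^0$-predictable process on $[0,1]$ and $\tau\le1$ is an $\F^0$-stopping time. For $(u,\tau)\in\mathcal S$ consider
\begin{equation}\label{unit}
\left\{\begin{aligned}
\mathrm dX_s&=\hat b(s,t,X_s,u_s)\dd s+\hat\sigma(s,t,X_s,u_s)\dd B_s+\int_E\hat\gamma(s,t,X_{s-},u_s,e)\tilde N(\mathrm ds,\mathrm de),&&s\le1,\\
-\mathrm dY_s&=g(s,t,X_s,\Theta_s,u_s)\dd s-\mathrm dM^\Theta_s,&&s\le\tau,\\
X_0&=x,\qquad Y_\tau=\Psi(\tau,t,X_\tau).
\end{aligned}\right.
\end{equation}
The driver is regular, with a constant that is uniform for $a\in[\delta,T]$, $\delta>0$. Indeed, we may take $\kappa=a\,f_q\,l+a-1\ge-1$, where $f_q\ge0$ is a difference quotient of $f$ in $q$. Thus \eqref{unit} is well posed, and $j^{u,\tau}(t,x):=Y_0$ is a real number.

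\begin{proposition}\label{rep}
Assume $\nu(E)<\infty$, {\bf(A$_1$)} and {\bf(A$_2$)}. For $t<T$ and $x\in\R^n$,
$$W(t,x)=\inf_{(u,\tau)\in\mathcal S}j^{u,\tau}(t,x).$$
In particular, $W(t,x)$ is deterministic.
\end{proposition}

\begin{proof}
\emph{Step 1: removing the past.} Split the noise into its past $\omega^-$ up to time $t$ and its independent increments after $t$. For almost every $\omega^-$, freezing $\omega^-$ turns a square integrable predictable integrand into an $\F^t$-predictable one, and commutes with stochastic integration on $[t,T]$. This is clear for elementary integrands, and extends by the isometry and Fubini's theorem (see also \cite[Section 3.1]{DQS}). So the frozen solution of \eqref{sde}--\eqref{rbsde} is the solution for the $\F^t$-predictable control $u(\omega^-,\cdot)$, and
$$J(t,x;u)(\omega^-)=J\big(t,x;u(\omega^-,\cdot)\big).$$
Controls that are $\F^t$-predictable are admissible and have deterministic costs. Therefore $W(t,x)$ is the infimum of these costs.

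\emph{Step 2: removing the reflection.} We follow \cite{QS2}. Fix an $\F^t$-predictable control. For an $\F^t$-stopping time $\vartheta\in[t,T]$, let $Y^\vartheta$ solve the non-reflected BSDE on $[t,\vartheta]$ with the driver of \eqref{rbsde} and the terminal value
$$\xi_\vartheta=h(\vartheta,X_\vartheta)\mathbf 1_{\{\vartheta<T\}}+\Phi(X_T)\mathbf 1_{\{\vartheta=T\}}.$$
Since $Y_\vartheta\le\xi_\vartheta$, Lemma \ref{bsde}(i) gives $Y_t\le Y^\vartheta_t$. Now let $\varepsilon>0$ and take
$$\vartheta=\inf\{r\ge t:Y_r\ge h(r,X_r)-\varepsilon\}\wedge T.$$
Then $h(r,X_{r-})-Y_{r-}\ge\varepsilon$ on $(t,\vartheta]$, so $A_\vartheta=0$. By right-continuity, $|Y_\vartheta-\xi_\vartheta|\le\varepsilon$. Lemma \ref{bsde}(ii) gives $Y_t^\vartheta\le Y_t+C\varepsilon$. Consequently
\begin{equation}\label{mixed}
W(t,x)=\inf_{u,\vartheta}Y^\vartheta_t,
\end{equation}
the infimum being over the controls and stopping times of $\F^t$.

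\emph{Step 3: changing the clock.} The controls, stopping times and solutions in \eqref{mixed} are functionals of the noise on $[t,T]$. By uniqueness, the infimum may therefore be computed with any realization of that noise. Define
$$\mathrm d\PP^a=a^{N((0,1]\times E)}e^{(1-a)\nu(E)}\dd\PP .$$
Under the equivalent probability $\PP^a$, the process $B$ is a Brownian motion and $N$ is, on $(0,1]$, an independent Poisson measure with compensator $a\,\nu(\mathrm de)\dd s$. After the substitution $r=t+as$, the pair $(\sqrt aB,N)$ under $\PP^a$ is thus a realization of the noise on $[t,T]$. Its controls and stopping times are exactly $u_{(r-t)/a}$ and $\vartheta=t+a\tau$ with $(u,\tau)\in\mathcal S$. Its compensated measure is
$$N(\mathrm ds,\mathrm de)-a\,\nu(\mathrm de)\dd s=\tilde N(\mathrm ds,\mathrm de)+(1-a)\,\nu(\mathrm de)\dd s.$$
Brownian integrals are the same under $\PP$ and $\PP^a$, and the jump integrals are pathwise because $\nu(E)<\infty$. So \eqref{unit} says precisely that $(X,Y,Z/\sqrt a,V)$, in the time variable $r$, solves \eqref{sde} and the BSDE of Step 2 for this realization.

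This solution is square integrable under $\PP^a$, by the Cauchy--Schwarz inequality. Indeed, the density is in $L^2(\PP)$ and $\sup_s|X_s|\in L^4(\PP)$, while $Y$ is bounded and $\tn{\Theta}<\infty$ by Lemma \ref{bsde}(iii). Hence $Y_t^\vartheta=j^{u,\tau}(t,x)$, and \eqref{mixed} is the claim.
\end{proof}

\section{Semi-concavity of the value function}

A function $\varphi$ on a convex set is \emph{semi-concave} if $\varphi-C|\cdot|^2$ is concave for some constant $C$. We add two assumptions.

\begin{description}
\item[(A$_3$)] $b,\sigma,\gamma$ are differentiable in $(t,x)$, and their derivatives are Lipschitz in $(t,x)$, uniformly in $(u,e)$.
\item[(A$_4$)] $f$ is semi-concave in $(t,x,y,z,q)$, uniformly in $u$, and $h$ and $\Phi$ are semi-concave.
\end{description}

\begin{theorem}\label{main}
Assume $\nu(E)<\infty$ and {\bf(A$_1$)--(A$_4$)}. Let $\delta\in(0,T]$ and $D=[0,T-\delta]\times\R^n$. There is a constant $C_\delta$ such that, for all $\theta^0,\theta^1\in D$ and $\lambda\in[0,1]$, with $\theta^\lambda=\lambda\theta^1+(1-\lambda)\theta^0$,
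\begin{gather}
|W(\theta^1)-W(\theta^0)|\le C_\delta|\theta^1-\theta^0|,\label{lip}\\
\lambda W(\theta^1)+(1-\lambda)W(\theta^0)\le W(\theta^\lambda)+C_\delta\lambda(1-\lambda)|\theta^1-\theta^0|^2.\label{sc}
\end{gather}
\end{theorem}

\begin{remark}\label{hyp}
Inequality \eqref{sc} is the conclusion of \cite[Theorem 4.1]{LW}. The hypotheses listed there imply all of ours except the semi-concavity of $h$. (They bound $\gamma$ and the Lipschitz constant of $\gamma_x$ uniformly in $e$, so Taylor's formula bounds $\gamma_x$, as (A$_1$) requires.)

Semi-concavity of $h$ is invoked in the proof of \cite[Lemma 4.11]{LW}, and the theorem is false without it. Take $n=1$, $b=\sigma=\gamma=f=\Phi=0$ and $h(t,x)=(|x|\wedge1)-(T-t)$. All the hypotheses listed in \cite{LW} hold if $\nu$ is finite and $l=0$. The solution of \eqref{rbsde} is $Y_r=h(r,x)\wedge0$, $Z=V=0$, $A_r=Y_r-Y_t$. For $t<T$ this gives $W(t,x)=|x|-(T-t)$ near $x=0$, which is not semi-concave.
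\end{remark}

Inequalities \eqref{lip} and \eqref{sc} pass to a finite-valued infimum of functions that satisfy them with a common constant. By Proposition \ref{rep}, it is therefore enough to prove the following.

\begin{proposition}\label{fixed}
Under the assumptions of Theorem \ref{main}, the functions $j^{u,\tau}$ satisfy \eqref{lip} and \eqref{sc} with a constant independent of $(u,\tau)\in\mathcal S$.
\end{proposition}

Fix $(u,\tau)\in\mathcal S$ and $\lambda\in(0,1)$, and put $\mu=\lambda(1-\lambda)$. From now on, $C$ depends only on $\delta$, $T$, $\nu(E)$, the dimensions and the constants in the assumptions. For a pair of quantities $\psi^0,\psi^1$ write
$$\Delta\psi=\psi^1-\psi^0,\qquad\overline\psi=\lambda\psi^1+(1-\lambda)\psi^0 .$$
Products obey the identity
\begin{equation}\label{prod}
\overline{c\psi}=\overline c\,\overline\psi+\mu\,\Delta c\,\Delta\psi .
\end{equation}
We first record a deterministic property of the driver, suppressing its arguments $s$ and $u$.

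\begin{lemma}\label{driver}
Let $\theta^i=(t^i,x^i)\in D$ and $w^i\in\HH$ for $i=0,1$, and put $m=|\Delta\theta|+|\Delta w|+|\Delta t|(|w^0|+|w^1|)$. Then
$$|g(\theta^1,w^1)-g(\theta^0,w^0)|\le Cm,\qquad\overline{g(\theta,w)}\le g(\overline\theta,\overline w)+C\mu m^2 .$$
\end{lemma}

\begin{proof}
The function $c(t)=(T-t)^{-1/2}$ is smooth on $[0,T-\delta]$. Write $g=aF-\int_Ev\dd\nu$, where
$$F(\theta,w)=f(\pi(\theta,w))+\int_Ev\dd\nu,\qquad\pi(\theta,w)=\Big(t+as,\,x,\,y,\,c(t)z,\,\int_Elv\dd\nu\Big).$$
We have $|\Delta\pi|\le Cm$, hence $|\Delta F|\le Cm$. Together with $|F|\le C(1+|w|)$, this gives the first inequality.

All components of $\pi$ are affine in $(\theta,w)$, except $c(t)z$. So \eqref{prod} gives
$$|\overline\pi-\pi(\overline\theta,\overline w)|\le|\overline c-c(\overline t)|\,|\overline z|+\mu|\Delta c|\,|\Delta z|\le C\mu\big(|\Delta t|^2|\overline z|+|\Delta t|\,|\Delta z|\big)\le C\mu m^2.$$
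As $f$ is semi-concave and Lipschitz, $\overline F\le F(\overline\theta,\overline w)+C\mu m^2$. Using \eqref{prod} again, and $\overline a=T-\overline t>0$,
$$\overline{aF}=\overline a\,\overline F+\mu\,\Delta a\,\Delta F\le\overline a\,F(\overline\theta,\overline w)+C\mu m^2.$$
The remaining term $-\int_Ev\dd\nu$ of $g$ is linear.
\end{proof}

Now fix $\theta^0,\theta^1\in D$ and put $\eta=|\theta^1-\theta^0|$. For $i\in\{0,1,\lambda\}$, let $(X^i,\Theta^i)$ solve \eqref{unit} with the initial pair $\theta^i=(t^i,x^i)$, and put $\bX^i_s=(t^i,X^i_s)\in D$. Note that $\overline\bX-\bX^\lambda=(0,\overline X-X^\lambda)$. So every Lipschitz, semi-concave function $\varphi$ on $D$ satisfies
\begin{equation}\label{comp}
\overline{\varphi(\bX_s)}-\varphi(\bX_s^\lambda)\le C_\varphi\big(\mu|\Delta\bX_s|^2+|\overline X_s-X_s^\lambda|\big),
\end{equation}
as one sees by adding and subtracting $\varphi(\overline\bX_s)$. If $\varphi$ has a bounded Lipschitz gradient, this applies to both $\varphi$ and $-\varphi$.

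\begin{lemma}\label{state}
Let $R_1=\sup_{s\le1}|\Delta\bX_s|$ and $R_2=\mu R_1^2+\sup_{s\le1}|\overline X_s-X^\lambda_s|$. Then
$$\|R_1\|_4\le C\eta,\qquad\|R_2\|_2\le C\mu\eta^2 .$$
\end{lemma}

\begin{proof}
Suppose that the $\mathrm ds$, $\mathrm dB$ and $\tilde N$ integrands of a process $\chi$ are bounded in norm by a process $k_s$, uniformly in $e$, and that $\chi_0$ is deterministic. Since $\nu(E)<\infty$, the Burkholder--Davis--Gundy and Kunita inequalities \cite[Section 4.4]{A} give
$$\E\sup_{r\le s}|\chi_r|^p\le C\Big(|\chi_0|^p+\int_0^s\E[k_r^p]\dd r\Big),\qquad p\in\{2,4\},\quad s\le1.$$
Because $a\ge\delta$, the coefficients $\hat b,\hat\sigma,\hat\gamma$ are bounded and have bounded Lipschitz gradients in $\theta\in D$, uniformly in $(s,u,e)$. For $\chi=\Delta X$ we can therefore take $k_s=C(\eta+|\chi_{s-}|)$. Gronwall's lemma with $p=4$ gives the first bound.

For $\chi=\overline X-X^\lambda$ we have $\chi_0=0$. By \eqref{comp} we can take $k_s=C(\mu|\Delta\bX_{s-}|^2+|\chi_{s-}|)$. Gronwall's lemma with $p=2$ and the first bound give the second.
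\end{proof}

\begin{proof}[Proof of Proposition \ref{fixed}]
Write $g^i(s,w)=g(s,\bX^i_s,w,u_s)$. For each $\omega$, the function $\Psi(\tau(\omega),\cdot)$ is either $\Phi$ or the composition of $h$ with an affine map. It is bounded, Lipschitz and semi-concave on $D$, with constants independent of $\tau(\omega)$. By \eqref{comp} and Lemma \ref{bsde}(iii),
\begin{equation}\label{term}
|\Delta Y_\tau|\le CR_1,\qquad\overline Y_\tau-Y^\lambda_\tau\le CR_2,\qquad\tn{\Theta^i}\le C.
\end{equation}

\emph{Step 1: the first difference.} Apply Lemma \ref{bsde}(ii) to $\Theta^1$ and $\Theta^0$, with driver $g^0$ and $\rho_s=g^1(s,\Theta^1_s)-g^0(s,\Theta^1_s)$. Lemma \ref{driver} gives $|\rho_s|\le C(R_1+\eta|\Theta_s^1|)$. By \eqref{term} and Lemma \ref{state},
\begin{equation}\label{first}
|\Delta Y_0|+\tn{\Delta\Theta}\le C\eta .
\end{equation}
This proves \eqref{lip} for $j^{u,\tau}$.

\emph{Step 2: the second difference.} Averaging the equations for $\Theta^0$ and $\Theta^1$ gives
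$$-\mathrm d\overline Y_s=\big(g^\lambda(s,\overline\Theta_s)+\rho_s\big)\dd s-\mathrm dM^{\overline\Theta}_s,$$
where now $\rho_s=\lambda g^1(s,\Theta^1_s)+(1-\lambda)g^0(s,\Theta^0_s)-g^\lambda(s,\overline\Theta_s)$. Put
$$m_s=|\Delta\bX_s|+|\Delta\Theta_s|+\eta\big(|\Theta^0_s|+|\Theta^1_s|\big).$$
Then $\tn{m}\le C\eta$, by Lemma \ref{state}, \eqref{term} and \eqref{first}. The points $\overline\bX_s$ and $\bX^\lambda_s$ have the same time component, and $g$ is Lipschitz in $x$ uniformly in $w$. So Lemma \ref{driver} gives $\rho_s\le C(\mu m_s^2+R_2)$. We apply Lemma \ref{bsde}(i) to $\overline\Theta$ and $\Theta^\lambda$, and use \eqref{term} and Lemma \ref{state}:
$$\overline Y_0-Y_0^\lambda\le C\big(\|R_2\|_2+\mu\tn{m}^2\big)\le C\mu\eta^2 .$$
This is \eqref{sc} for $j^{u,\tau}$. Proposition \ref{fixed}, and with it Theorem \ref{main}, is proved.
\end{proof}

\end{document}
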